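# A Two-Thirds Law for Repeated Passes of Regularized Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the test loss of regularized Winnow depends on the number $K$ of passes that it makes, in a fixed order, over $n$ independent examples. We show that the stored dual variables transport label noise along the training set. For a constant feature this transport obeys Burgers' equation at large scales. The excess loss is then asymptotic to $\gamma K^{-2/3}$, with an explicit $\gamma$ that does not involve the learning rate, and the error of the confidence estimate has Chernoff's distribution. Reaching the accuracy of the exact solution, up to a constant factor, takes $\Theta(n^{3/2})$ passes. The $K^{-2/3}$ law extends to a one-hot feature template. For arbitrary discrete features and every nondegenerate distribution, we prove that no exponent better than $2/3$ is possible, however large the sample.

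## 1. Introduction

Zhang, Damerau and Johnson (2002) built a text chunker from a regularized form of Winnow. Their training procedure stores one dual variable per example and reads the examples repeatedly in the same order. The resulting scores serve as probability estimates. They examined the number of passes experimentally and settled on thirty. This suggests a basic question: if data are plentiful, how accurate are the estimates after $K$ passes?

Existing theory treats such procedures as coordinate ascent on a given objective. Luo and Tseng (1992) proved linear convergence for a broad class of problems, with a rate that depends on the training set. Gladin and Ibodova (2026) study the contraction per pass for the quadratic duals of support vector machines. For smooth losses and a quadratic regularizer, Shalev-Shwartz and Zhang (2013) proved that sampling examples at random needs only $O(\log n)$ passes in the regime considered here. They also observed experimentally that a fixed order can be slower, even when that order is random.

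The closest theoretical result is due to Sun and Ye (2021). They constructed a quadratic on which cyclic coordinate descent is slower than the randomized method by a factor of order $n^2$ (see also Lee and Wright, 2019). This is a worst-case statement about a linear iteration. It gives neither the test loss on a given distribution nor the effect of multiplicative updates.

We show that the nonlinearity of the multiplicative update determines the answer. For one feature template we find the exact asymptotic learning curve, which has exponent $2/3$. We also prove a lower bound with this exponent for each nondegenerate discrete distribution, in any dimension. To our knowledge, neither result was known.

Several of our tools come from other fields. For Burgers' equation itself, the variational solution formula is due to Hopf (1950), and the $t^{-2/3}$ decay of energy from white noise is classical (Burgers, 1974; Avellaneda and E, 1995). We pass to the continuum by comparison with test functions, as Barles and Souganidis (1991) do for monotone schemes. Our lower bound uses a corrector, a standard device of homogenization, and is averaged over time like the coarsening bounds of Kohn and Otto (2002).

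Section 2 defines the algorithm and its learning curve. Section 3 rewrites training as a transport problem. Section 4 gives the results, and Section 5 discusses their limits. The formal statements and proofs are in two appendices.

## 2. Regularized Winnow and Its Learning Curve

Let $(x_i,y_i)$, $0\le i<n$, be independent copies of $(x,y)$, where $y\in\{-1,1\}$ and the vector $x$ takes finitely many values. Regularized Winnow minimizes an entropy penalty plus $c\sum_i f(y_iw\cdot x_i)$, where

$$f(z)=\begin{cases}-2z& z<-1,\\ \tfrac12(z-1)^2& |z|\le1,\\ 0&z>1.\end{cases}$$

It starts from $\alpha=0$ and cycles through the examples with the update

$$\alpha_i\leftarrow\max\Big(\min\big(2c,\ \alpha_i+\eta(1-\alpha_i/c-y_iw\cdot x_i)\big),0\Big). \tag{1}$$

Here $w=g(\theta)$ componentwise and $\theta=\sum_i\alpha_iy_ix_i$. The chunker uses the balanced version with uniform prior $\mu$, for which $g(\theta)=2\mu\sinh\theta$. We allow any link $g\in C^2(\mathbb R)$ with $g(0)=0$ and $g'\ge g_0>0$. We always assume that $\epsilon=\eta/c$ lies in $(0,1)$.

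Let $L(w)=Ef(yw\cdot x)$ be the test loss, and let $w_t=g(\theta_t)$ be the weight after $t$ steps. Pass $k$ consists of the times $kn\le t<(k+1)n$. Define

$$\Delta_t=L(w_t)-\min L,\qquad e_k=\frac1n\sum_{t\text{ in pass }k}E\Delta_t,\qquad S_K=\sum_{k=0}^{K-1}e_k .$$

The distribution, $g$, $c$ and $\eta$ are fixed. The constant $C$, which may change from line to line, can depend on them but never on $n$ or $K$. The same applies to $O(\cdot)$, and to $\asymp$, which denotes equality up to constant factors.

## 3. Training as a Transport Problem

Extend the examples periodically to all integer indices. Let $p_t$ be the value of $y_i(1-\alpha_i/c)$ for the example read at time $t$, just before its update. Writing $T$ for truncation to $[-1,1]$, we can express (1) as

$$p_{t+n}=T\big((1-\epsilon)p_t+\epsilon\,w_t\cdot x_t\big),\qquad \theta_{t+1}=\theta_t-c(p_{t+n}-p_t)x_t, \tag{2}$$

with $\theta_0=0$ and $p_t=y_t$ for $0\le t<n$. The labels enter only through the initial condition. Moreover, the second equation is a conservation law: whatever leaves the memory of one example is carried by $\theta$ to later ones.

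The following informal argument predicts the exponent. It is not used in the proofs. Take $x\equiv1$. Where the stored values vary slowly, $p\approx g(\theta)$, and (2) moves their profile forward at a speed of $1/(cg'(\theta))$ examples per pass. The mean label of a block of length $\ell$ fluctuates by about $\ell^{-1/2}$. If $g''\ne0$, neighboring blocks therefore differ in speed by this order, and they collide after about $\ell^{3/2}$ passes. So $K$ passes average the labels over only $K^{2/3}$ examples.

## 4. The Effect of the Number of Passes

Let $B$ be a two-sided standard Brownian motion. The function $B(z)-z^2/2$ almost surely has a unique maximizer $V$, whose law is a rescaling of the distribution of Chernoff (1964). We use the known identity (Groeneboom, 2011; Janson, 2012, equation (1.7))

$$E\max_z\big(B(z)-z^2/2\big)=\tfrac32EV^2. \tag{3}$$

Numerically, $EV^2\approx0.664$ (Groeneboom and Wellner, 2001, after rescaling).

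### 4.1 A Constant Feature

Let $x\equiv1$, $m=Ey\in(-1,1)$, $\sigma^2=1-m^2$ and $\theta^*=g^{-1}(m)$. Assume that

$$\eta g'\le1\ \text{ on }g^{-1}([-1,1]),\qquad \beta:=\frac{g''(\theta^*)}{c\,g'(\theta^*)^3}\ne0 .$$

For balanced Winnow these conditions read $\eta\sqrt{1+4\mu^2}\le1$ and $m\ne0$. The chunker's defaults $\eta=0.01$ and $\mu=0.1$ satisfy the first.

Theorem 1 in Appendix A shows that, whenever $K\to\infty$ and $K/n^{3/2}\to0$,

$$e_K\sim\gamma K^{-2/3},\qquad \gamma=\frac{EV^2}{2}\left(\frac{\sigma^2}{|\beta|}\right)^{2/3}. \tag{4}$$

In the same limit, for a uniformly random time $t$ in pass $K$,

$$\big(|\beta|K/\sigma^2\big)^{1/3}(w_t-m)\ \longrightarrow\ V\quad\text{in distribution.} \tag{5}$$

Furthermore, for all $n,K\ge1$,

$$e_K+1/n\ \asymp\ K^{-2/3}+1/n. \tag{6}$$

The exact regularized solution is the mean label plus $O(1/n)$, so its expected excess loss is of order $1/n$. By (6), coming within any sufficiently large constant factor of this takes $\Theta(n^{3/2})$ passes.

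### 4.2 One Feature Template

Suppose that $x$ encodes one categorical attribute, such as the current part-of-speech tag. It equals the $j$-th unit vector with probability $\pi_j>0$, and $y$ then has conditional mean $m_j$, with $0<|m_j|<1$. Consider balanced Winnow with $\eta\sqrt{1+4\mu^2}\le1$. Corollary 1 shows that the model output after exactly $K$ passes satisfies

$$\lim_{n\to\infty}E\Delta_{Kn}\ \sim\ \frac{EV^2}{2K^{2/3}}\sum_j\pi_j\,(m_j^2+4\mu^2)\left(\frac{c(1-m_j^2)}{|m_j|}\right)^{2/3}\qquad(K\to\infty). \tag{7}$$

Here $\Delta$ is twice the mean squared error of the confidence estimate $(1+w\cdot x)/2$. Zhang et al. (2002) remark that, for a given number of passes, a small prior acts much like a small learning rate. Formula (7) shows that the two eventually behave differently. The learning rate drops out, while a smaller prior lowers the error.

### 4.3 Arbitrary Features

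Let $\mathcal S\neq\{0\}$ be the span of the possible values of $x$. We call the distribution *nondegenerate* if $L$ has a minimizer $w^*$ such that:

- $|w^*\cdot x|\ne1$ for every possible $x$;
- the values with $|w^*\cdot x|<1$, which we call *unsaturated*, span $\mathcal S$.

Since $\nabla L(w)=E(T(w\cdot x)-y)x$, this holds in particular whenever $E[y|x]=w^*\cdot x\in(-1,1)$. The features may overlap and may be linearly dependent.

Theorem 2 in Appendix B shows that for every nondegenerate distribution and every link allowed in Section 2,

$$\frac1K\sum_{k<K}e_k\ \ge\ C^{-1}K^{-2/3}\qquad\text{whenever } C\le K\le n^{3/2}/C. \tag{8}$$

Thus no such distribution admits a bound $e_k=O((k+1)^{-a}+1/n)$ with $a>2/3$. By (6), the exponent in (8) cannot be improved.

## 5. Conclusion

Regularized Winnow in a fixed order removes label noise only polynomially fast, even when the order is random and the data are unlimited. For a constant feature the loss comes from fluctuation within a pass: by (10) below, the average of $w_t$ over any pass is within $O(1/n)$ of the mean label.

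Our results have two limits. For overlapping features we prove only the lower bound (8), which is averaged over passes, and we do not know when it is attained. Also, the asymptotics assume independent examples and are not uniform in $\eta$, $\mu$ and $c$. They should not be read as numerical predictions for thirty passes over a corpus.

## Appendix A. The Scaling Limit of Regularized Winnow

We work under the assumptions of Section 4.1. Unless stated otherwise, limits refer to any sequence of pairs $(n,K)$ with $K\to\infty$ and $N:=K^{2/3}=o(n)$. We may assume $\beta>0$, by changing the signs of $y,p,\theta$ and replacing $g$ with $-g(-\,\cdot)$.

The map $\theta\mapsto\theta-\eta g(\theta)+\eta p$ is nondecreasing on $J=g^{-1}([-1,1])$. Checking the endpoints shows that it maps $J$ into itself when $|p|\le1$. Hence $\theta_t\in J$ for all $t$, and the truncation in (2) is inactive. Put

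$$u_t=\theta_t-\theta^*,\quad q_t=p_t-m,\quad G(u)=g(\theta^*+u)-m,\quad d_t=G(u_t)-q_t .$$

These sequences are bounded, and

$$q_{t+n}=q_t+\epsilon d_t,\qquad u_{t+1}=u_t-\eta d_t,\qquad \Delta_t=\tfrac12G(u_t)^2. \tag{9}$$

Outside $J-\theta^*$ we replace $G$ by its tangent lines at the endpoints. Then $G'$ is Lipschitz and $g_0\le G'\le1/\eta$ on $\mathbb R$.

By (9), the quantity $Q=u_t/c+\sum_{s=t}^{t+n-1}q_s$ does not depend on $t$. Since sums of $d_t$ telescope,

$$\sum_{t\text{ in pass }k}G(u_t)=\sum_{i=0}^{n-1}(y_i-m)+O(1). \tag{10}$$

Write $E_k$ for expectation with $t$ uniform in pass $k$. Let $\Psi(u)=\int_0^uG$, and define

$$a_k=\tfrac12E_kq_t^2+\frac{E\Psi(u_{kn})}{cn},\qquad D_k=E_kd_t^2 .$$

**Lemma 1** *We have $D_k\le C(a_k-a_{k+1})$. In particular, $a_k$ is nonincreasing and $\sum_kD_k\le C$. Also, $e_k+1/n\asymp a_k+1/n$.*

**Proof** Using $\Psi''\le1/\eta$ in (9), we obtain

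$$\Psi(u_{t+1})+\tfrac c2q_{t+n}^2\le\Psi(u_t)+\tfrac c2q_t^2-\tfrac12\eta(1-\epsilon)d_t^2 .$$

Summing over a pass gives the first claim. Since $G(u_t)=q_t+d_t$, we have $e_k\le C(a_k+D_k)\le Ca_k$. Conversely, $|d_t|\le C(|G(u_t)|+|G(u_{t+1})|)$ gives $D_k\le C(e_k+1/n)$, and hence $a_k\le C(e_k+1/n)$. ■

For integers $i,k$ with $t=i+kn\ge0$, define the height $h(i,k)=\sum_{s=0}^{t-1}q_s-kQ$. For any function $F(i,k)$, put

$$q_F=F(i+1,k)-F(i,k),\qquad u_F=c\big(F(i,k)-F(i,k+1)\big),$$
$$\mathcal LF=\frac{u_F(i+1,k)-u_F(i,k)}{\eta}+G(u_F)-q_F .$$

Then $q_h=q_t$, $u_h=u_t$ and $\mathcal Lh=0$.

We call $(i,k)$ *initial* if $0\le i+kn<n$, that is, if $k=-\lfloor i/n\rfloor$. Let $h_0(i)$ be the height at this point. For all $i\in\mathbb Z$,

$$h_0(i+1)-h_0(i)=y_i-m+\frac{u_0}{c}\mathbf 1\{n\text{ divides }i+1\},\qquad h_0(i+n)=h_0(i)+Q. \tag{11}$$

**Lemma 2** *Let $0\le I<n$, $K\ge1$ and $\Omega=\{(i,k):i\le I,\ 0\le k\le K,\ i+kn\ge0\}$. Let $\Omega_0$ be the set of its initial points. Suppose that $F:\Omega\to\mathbb R$ satisfies $|\mathcal LF|\le\lambda$ and $|u_F|\le U$ wherever these are defined. Then, with $\mathcal E=C(1+U+\lambda K)$,*

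$$\min_{\Omega_0}(h-F)-\mathcal E\le(h-F)(I,K)\le\max_{\Omega_0}(h-F)+\mathcal E .$$

**Proof** Let $\tilde F=F+\lambda k/(cg_0)$. Since $u_{\tilde F}=u_F-\lambda/g_0$, we have $\mathcal L\tilde F\le0$. Put $Z=h-\tilde F$ and, for $k<K$, put $Y=Z-(u_h-u_{\tilde F})/\eta$. The definitions and the mean value theorem give

$$\begin{aligned}Z(i,k+1)&=(1-\epsilon)Z(i,k)+\epsilon Y(i,k),\\ Y(i+1,k)&=(1-\kappa)Y(i,k)+\kappa Z(i,k)+\mathcal L\tilde F(i,k),\end{aligned}$$

where $\kappa=\kappa(i,k)\in(0,1]$ is a value of $\eta G'$. By induction on $i+kn$, both $Z$ and $Y$ are at most the larger of $\max_{\Omega_0}Z$ and the maximum of $Y$ on $\{i+kn=0\}$. Since $Y\le Z+C(1+U+\lambda)$, the upper bound follows. The lower bound is symmetric. ■

The next lemma shows that the mean growth of the height measures the accumulated test loss.

**Lemma 3** *If $I$ is uniform on $\{0,\dots,n-1\}$ and independent of the data, then*

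$$E\big[h(I,K)-h(I,0)\big]=(\beta+o(1))S_K+o(K^{1/3}).$$

**Proof** We first show that for each $\nu>0$,

$$\sum_{k<K}E_k\mathbf 1\{|G(u_t)|>\nu\}=o(K^{1/3}). \tag{12}$$

Let $\ell=\lceil K^{1/7}\rceil$, and fix $t=I+kn$ with $0\le I<n$ and $1\le k<K$. Apply Lemma 2 at $(I,k)$ to the functions $F(i,k')=h(i+\ell,k')\pm(I-i)/K$, for which $|\mathcal LF|=1/K$. At an initial point, $h(i+\ell,k')-h(i,k')$ equals $\sum_{j=i}^{i+\ell-1}(y_j-m)+O(1)$, because the differences $q_{s+n}-q_s$ telescope. Therefore

$$\Big|\sum_{s=t}^{t+\ell-1}q_s\Big|\le C+\max_{i\le I}\Big(\Big|\sum_{j=i}^{i+\ell-1}(y_j-m)\Big|-\frac{I-i}K\Big).$$

Only $I-i\le2\ell K$ matters in the maximum. By Hoeffding's inequality, for large $K$ the left side is at most $\nu\ell/2$, except with probability $O(\ell Ke^{-\nu^2\ell/32})$.

Suppose that this bound holds and that $|G(u_t)|>\nu$. Then some $s$ in the block has $|q_s-G(u_t)|>\nu/2$. Since $|G(u_{s+1})-G(u_s)|\le|d_s|$, this forces $\sum_{s=t}^{t+\ell-1}|d_s|>\nu/2$. The probability of that event is at most $4\nu^{-2}\ell\sum_{s=t}^{t+\ell-1}Ed_s^2$. Summing over $t$ and using Lemma 1 bounds the left side of (12) by $1+o(1)+C\nu^{-2}\ell^2$. This proves (12).

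Expanding the inverse of $G$ at zero gives

$$-\frac{u}{c}=-\frac{G(u)}{cg'(\theta^*)}+\frac\beta2G(u)^2+o\big(G(u)^2\big).$$

Insert this into $E[h(I,K)-h(I,0)]=-\sum_{k<K}E_ku_t/c$. By (10), the linear term contributes $O(K/n)=o(K^{1/3})$. The quadratic term contributes $\beta S_K$. The remainder is at most an arbitrarily small multiple of $\Delta_t$ when $|G(u_t)|\le\nu$ and $\nu$ is small. Otherwise it is bounded, and (12) applies. ■

Let $v=1/(cg'(\theta^*))$. Given $0\le I<n$, introduce the moving coordinate $\xi=i-I+v(K-k)$. Along the initial points, $\xi$ increases with $i$ in steps of $1$ or $1+v$. Let $i^*$ be the first index at which $\xi\ge0$, so that $0\le I-i^*\le vK$. For $r\geq 0$, put

$$X_K(r)=\frac{h(I+\lfloor rN\rfloor,K)-h_0(i^*)}{K^{1/3}},\qquad H(r)=\max_z\Big(\sigma B(z)-\frac{(z-r)^2}{2\beta}\Big).$$

**Lemma 4** *We have $EX_K(0)^2=O(1)$, uniformly in $I$. For fixed $r\ge0$ and any deterministic choice of $I\in[0,n-rN)$, the pair $(X_K(0),X_K(r))$ converges in distribution to $(H(0),H(r))$.*

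**Proof** *Moment bound.* Let $\delta=K^{-1/3}+|Q|/n$. Then $\delta\le C$, $E(K^{1/3}\delta)^4=O(1)$, and $K^{1/3}\delta\to1$ in probability. Define

$$R=\sup_{j\in\mathbb Z}\big(|h_0(i^*+j)-h_0(i^*)|-\delta|j|\big).$$

By (11), the supremum can be restricted to $|j|<n$. On either side of $i^*$, the height is then a sum of independent centered labels plus $O(1)$. The exponential maximal inequality gives $P(R>C+b)\le4\exp(-2bK^{-1/3})$ for $b\geq0$, so $ER^2\le CK^{2/3}$.

Take $F=h_0(i^*)\pm\sqrt{1+\delta^2\xi^2}$. Its first two derivatives in $\xi$ are bounded by $\delta$ and $\delta^2$. The first order terms in $\mathcal LF$ cancel because $cvG'(0)=1$, and so $\mathcal LF=O(\delta^2)$. At the initial point with index $i^*+j$, we have $|\xi|\ge|j|-1-v$. Lemma 2 now gives

$$|h(I,K)-h_0(i^*)|\le R+C+C\delta^2K,$$

which proves the moment bound.

*Reduction to a deterministic limit.* Let $W_K(z)=K^{-1/3}(h_0(i^*+Nz)-h_0(i^*))$, with linear interpolation. Since $N=o(n)$, Donsker's theorem shows that $W_K$ converges in distribution to $\sigma B$, uniformly on compact sets. Also, $|W_K(z)|\le K^{-1/3}R+K^{1/3}\delta|z|$, and $W_K$ determines the labels. By passing to subsequences and using Skorokhod's representation, we may assume that

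$$W_K\to W=\sigma B\ \text{ locally uniformly},\qquad |W_K(z)|\le R'+2|z|$$

for all large $K$, with $R'$ finite. It suffices to show that then $X_K(r)\to H(r)$. The same argument applies at $0$.

*Test functions.* Let $\Phi(z,s)$, $0\le s\le1$, have bounded Lipschitz first derivatives and solve the integrated Burgers equation

$$\Phi_s=\tfrac\beta2\Phi_z^2 .$$

For $F=h_0(i^*)+K^{1/3}\Phi(\xi/N,k/K)$, Taylor's formula gives, uniformly,

$$q_F=K^{-1/3}\Phi_z+O(1/K),\qquad u_F=cvK^{-1/3}\Phi_z-cK^{-2/3}\Phi_s+O(1/K).$$

It follows that $u_F(i+1,k)-u_F(i,k)=O(1/K)$, and that

$$\mathcal LF=v^{-1}K^{-2/3}\big(\tfrac\beta2\Phi_z^2-\Phi_s\big)+o(K^{-2/3})=o(K^{-2/3}).$$

The initial point with index $i^*+Nz$ has $(\xi/N,k/K)=(z,0)+o(1)(1+|z|)$, uniformly in $z$. Lemma 2 therefore yields

$$\begin{aligned}\limsup X_K(r)&\le\Phi(r,1)+\sup_z\big(W(z)-\Phi(z,0)\big)&&\text{if }\inf_z(\Phi(z,0)-3|z|)>-\infty,\\ \liminf X_K(r)&\ge\Phi(r,1)+\inf_z\big(W(z)-\Phi(z,0)\big)&&\text{if }\sup_z(\Phi(z,0)+3|z|)<\infty.\end{aligned}$$

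The growth conditions ensure that only a compact range of $z$ matters.

*Upper bound.* For $\Lambda\ge3$ and $0<\nu\le1$, take

$$\Phi(z,s)=\max_{|b|\le\Lambda}\big[b(z-r)-\tfrac\beta2b^2(1+\nu-s)\big].$$

The optimal $b$ is bounded and Lipschitz in $(z,s)$, with $\Phi_z=b$ and $\Phi_s=\beta b^2/2$. Thus $\Phi$ is admissible. We have $\Phi(r,1)=0$ and $\Phi(z,0)\ge3|z-r|-9\beta$. As $\Lambda\to\infty$ and $\nu\to0$, the function $\Phi(z,0)$ tends locally uniformly to $(z-r)^2/(2\beta)$. Hence $\limsup X_K(r)\le H(r)$.

*Lower bound.* For any $z_0$, take

$$\Phi(z,s)=\min_{|b|\le\Lambda}\big[b(z-z_0)+\tfrac\beta2b^2(s+\nu)\big],$$

which is admissible for the same reason. Here $\Phi(r,1)\ge-(r-z_0)^2/(2\beta)$ and $\Phi(z,0)\le-\Lambda|z-z_0|+\beta\Lambda^2\nu/2$. Letting $\nu\to0$ and then $\Lambda\to\infty$ gives

$$\liminf X_K(r)\ge W(z_0)-(r-z_0)^2/(2\beta).$$

Maximizing over $z_0$ completes the proof. ■

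**Theorem 1** *Under the assumptions of Section 4.1, (4) and (5) hold whenever $K\to\infty$ and $K/n^{3/2}\to0$, and (6) holds for all $n,K\ge1$.*

**Proof** Lemma 4 holds for every deterministic choice of $I$, so it also holds for an independent random $I$. By (11), $E[h_0(i^*)-h(I,0)]=O(1+K/n)$. Lemmas 3 and 4, Brownian scaling and (3) now give

$$K^{-1/3}S_K\to EH(0)/\beta=\tfrac32\sigma^{4/3}\beta^{-2/3}EV^2=3\gamma .$$

Since $G(u_t)=q_t+d_t$ and $\sum_kD_k\le C$, the triangle inequality in $L^2$ shows that $\sum_{k<K}a_k\sim3\gamma K^{1/3}$ as well. Apply this at $K$ and at $\lfloor(1\pm\nu)K\rfloor$, with the same $n$. Using the monotonicity of $a_k$ and letting $\nu\to0$, we obtain $a_K\sim\gamma K^{-2/3}$. The same holds for $a_{K+1}$, so $D_K=o(K^{-2/3})$ by Lemma 1. This proves (4).

For (5), fix $r>0$ and let $\ell=\lfloor rN\rfloor$. Choose $I$ uniformly in $\{0,\dots,n-\ell-2\}$ and, independently, $j$ uniformly in $\{0,\dots,\ell-1\}$. Put $t=Kn+I+j$, and let $\bar q$ be the average of $q_t$ over $j$. The law of $t$ has density at most $1+o(1)$ with respect to the uniform law on pass $K$. In particular, these laws are within $o(1)$ in total variation.

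By Lemma 4, $K^{1/3}\bar q$ converges in distribution to $(H(r)-H(0))/r$. Since $E(q_t-\bar q)^2=Eq_t^2-E\bar q^2$, Fatou's lemma gives

$$\limsup K^{2/3}E(q_t-\bar q)^2\le2\gamma-E\Big(\frac{H(r)-H(0)}r\Big)^2. \tag{13}$$

As $r\to0$, the difference quotient tends almost surely to $z^*/\beta$, where $z^*$ is the unique maximizer in $H(0)$. This limit has the law of $(\sigma^2/\beta)^{1/3}V$, whose second moment is $2\gamma$. By Fatou's lemma again, the right side of (13) tends to zero. Thus $K^{1/3}q_t$, for $t$ uniform in pass $K$, converges in distribution to $(\sigma^2/\beta)^{1/3}V$. Since $w_t-m=q_t+d_t$ and $D_K=o(K^{-2/3})$, we obtain (5).

Finally, $a_K\sim\gamma K^{-2/3}$ holds along every admissible sequence. Hence $a_K\asymp K^{-2/3}$ on some range $C\le K\le n^{3/2}/C$. Because $a_K$ is bounded and nonincreasing, $a_K+1/n\asymp K^{-2/3}+1/n$ for all $n,K\ge1$. Lemma 1 gives (6). ■

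**Corollary 1** *Under the assumptions of Section 4.2, the limit on the left side of (7) exists for each $K\ge1$, and (7) holds.*

**Proof** Coordinate $j$ runs the scalar recursion on its own examples, whose number tends to infinity. Also, $\Delta=\frac12\sum_j\pi_j(w_j-m_j)^2$. It therefore suffices to treat $x\equiv1$.

Compare two runs, possibly with different $n$, whose labels agree on a stretch of consecutive examples. Within the stretch, (9) shows that the differences $\hat u,\hat q$ between the runs satisfy

$$|\hat u(i+1,k)|\le(1-\eta g_0)|\hat u(i,k)|+\eta|\hat q(i,k)|,\qquad |\hat q(i,k+1)|\le|\hat q(i,k)|+C|\hat u(i,k)|.$$

The differences are bounded, and $\hat q(i,0)=0$. By induction on $k$, the differences in pass $k$ tend uniformly to zero with the distance from the start of the stretch.

Coupling the labels that precede position $i$ now shows that $E\Delta_{kn+i}$ has a limit as $i\to\infty$, uniformly in $n\ge i$. Taking $k=K-1$ gives $\lim_nE\Delta_{Kn}=\lim_ne_{K-1}$. Apply (4) with $n$ growing sufficiently fast in $K$. For balanced Winnow, $g''(\theta^*)=m$ and $g'(\theta^*)^2=m^2+4\mu^2$, which yields (7). ■

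## Appendix B. A Lower Bound for Arbitrary Features

We now assume only that the distribution is nondegenerate. We construct a weighted sum of stored residuals, over a moving window, that can change only slowly while the test loss is small.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The map $\theta\mapsto\Pi g(\theta)$ is continuous and strongly monotone on $\mathcal S$. Hence there is a unique $\theta^*\in\mathcal S$ with $\Pi g(\theta^*)=\Pi w^*$. Put $u_t=\theta_t-\theta^*\in\mathcal S$, so that $|\Pi(w_t-w^*)|\ge g_0|u_t|$. On $\mathcal S$, the loss $L$ is convex and is a positive definite quadratic near its minimum. Therefore

$$\min(|u_t|^2,|u_t|)\le C\Delta_t. \tag{14}$$

Let $\rho_t=(p_t-T(w^*\cdot x_t))x_t$. By (2),

$$u_{t+1}-u_t=-c(\rho_{t+n}-\rho_t). \tag{15}$$

Define linear maps on $\mathcal S$ by

$$A_tu=\mathbf 1\{x_t\text{ unsaturated}\}\,x_tx_t^{\top}\operatorname{diag}(g'(\theta^*))\,u .$$

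Their mean $A$ is a product of two positive definite maps on $\mathcal S$, so its eigenvalues are positive. Choose a nonzero $b\in\mathcal S$ and $v>0$ such that $b\cdot u=cv\,b\cdot Au$ for all $u\in\mathcal S$.

Finally, let $\Gamma_t=1+\Delta_t$ for $0\le t<n$, and $\Gamma_{t+n}=(1-\epsilon)\Gamma_t+\Delta_{t+n}$. Then

$$\Gamma_t\ge\Delta_t,\qquad \sum_{t<Kn}E\Gamma_t\le n(1+S_K)/\epsilon. \tag{16}$$

**Lemma 5** *We have $|\rho_t|^2\le C\Gamma_t$ and $\rho_t=A_tu_t+(u_{t+1}-u_t)/\eta+O(\Gamma_t)$.*

**Proof** Let $\zeta_t$ be $|p_t-T(w^*\cdot x_t)|^2$ if $x_t$ is unsaturated, and $|p_t-T(w^*\cdot x_t)|$ otherwise. Fix a ball about $\theta^*$ in which no score $g(\theta)\cdot x$ equals $\pm1$. There are three cases.

- If $\theta_t$ is in the ball and $x_t$ is unsaturated, the truncation in (2) is inactive. Convexity gives $\zeta_{t+n}\le(1-\epsilon)\zeta_t+C|u_t|^2$. The remainder in the lemma is $x_tx_t^\top(w_t-w^*)-A_tu_t=O(|u_t|^2)$.
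- If $\theta_t$ is in the ball and $x_t$ is saturated, then $\zeta_{t+n}\le(1-\epsilon)\zeta_t$. By (15), the remainder is $O(\zeta_t)$.
- If $\theta_t$ is outside the ball, then $\zeta_{t+n}$ and the remainder are $O(1+|u_t|)$, which is $O(\Delta_t)$ by (14).

In every case, $\zeta_{t+n}\le(1-\epsilon)\zeta_t+C\Delta_t$ and the remainder is $O(\zeta_t+\Delta_t)$. Induction over passes gives $\zeta_t\le C(\Gamma_t-\Delta_t)$ for a large enough $C$. Both claims follow. ■

Fix an integer $\ell$ with $v+1\le\ell\le n/4$. To account for the fluctuations $\tilde A_t=A_t-A$, define the $n$-periodic sequences

$$\chi_t=\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)\tilde A_{t-j},\qquad \bar A_t=\frac1\ell\sum_{j=1}^{\ell}\tilde A_{t-j},\qquad \omega_t=\|\bar A_t\|+\frac{1+\|\chi_t\|+\|\chi_{t-1}\|}{\ell}.$$

Then $\tilde A_t=\chi_t-\chi_{t-1}+\bar A_t$. We have $\omega_t\le C$ and, by independence, $E\omega_t^2\le C/\ell$.

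Let $\phi$ be a fixed nonzero smooth function supported in $[0,1]$. For real $\tau\ge0$, write $\phi_t=\phi((t-\tau)/\ell)$ and $\phi_t'=\phi'((t-\tau)/\ell)$. Define $M=M_0+M_1$ by

$$M_0(\tau)=\sum_t\phi_t\,b\cdot\rho_t,\qquad M_1(\tau)=\frac{cv}\ell\sum_t\phi'_t\,b\cdot\chi_t\rho_t .$$

**Lemma 6** *For $\tau\ge v$,*

$$|M(\tau+n)-M(\tau-v)|\le\frac C\ell\sum_{\tau-v\le t\le\tau+\ell+1}(\Gamma_t+\omega_t^2).$$

**Proof** Write $\approx$ for equality up to an error of the stated size. By (14), Lemma 5 and the boundedness of $\omega_t$,

$$\omega_t(|u_t|+|\rho_t|)\le C(\Gamma_t+\omega_t^2).$$

We may therefore discard terms of size $\ell^{-1}\sum\omega_t(|u_t|+|\rho_t|)$, summed over the stated range. All Taylor remainders below have this form.

Using (15), summation by parts and the choice of $b$, we obtain

$$M_0(\tau+n)-M_0(\tau)=-\frac1c\sum\phi_t\,b\cdot(u_{t+1}-u_t)\approx\frac v\ell\sum\phi_t'\,b\cdot Au_t .$$

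Taylor's formula and Lemma 5 give

$$M_0(\tau-v)-M_0(\tau)\approx\frac v\ell\sum\phi'_t\,b\cdot\rho_t\approx\frac v\ell\sum\phi'_t\,b\cdot A_tu_t,$$

where the term containing $u_{t+1}-u_t$ is discarded after summation by parts. Subtract these two relations, discard the term containing $\bar A_t$, and sum by parts once more:

$$M_0(\tau+n)-M_0(\tau-v)\approx-\frac v\ell\sum\phi'_t\,b\cdot(\chi_t-\chi_{t-1})u_t\approx\frac v\ell\sum\phi'_t\,b\cdot\chi_t(u_{t+1}-u_t).$$

By (15) and the periodicity of $\chi$, the last expression equals $M_1(\tau)-M_1(\tau+n)$. Finally, $M_1(\tau)\approx M_1(\tau-v)$ by Taylor's formula. ■

**Theorem 2** *For every nondegenerate distribution, every link allowed in Section 2, and every $0<\eta<c$, there is a constant $C$ for which (8) holds.*

**Proof** Let $s$ be uniform on $\{0,\dots,\lfloor n/2\rfloor\}$ and independent of the data. We first bound $E|M(s)|$ from below, conditionally on $s$.

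In the first pass, the variables $b\cdot\rho_t$ are independent, identically distributed and bounded. They are centered because $\nabla L(w^*)=0$. Their variance is positive because some unsaturated $x$ has $b\cdot x\ne0$. Thus $EM_0(s)^2\asymp\ell$ and $EM_0(s)^4\le C\ell^2$ for large $\ell$. Hölder's inequality gives $E|M_0(s)|\ge\sqrt\ell/C$.

The indices $s-\ell,\dots,s+\ell$ are distinct modulo $n$. Hence the terms $b\cdot(\chi_t-\tilde A_t)\rho_t$, for $s\le t\le s+\ell$, are martingale differences with variance $O(\ell)$. The terms $b\cdot\tilde A_t\rho_t$ are bounded. It follows that $E|M_1(s)|\le C$.

Now let $\tau_k=s+k(n+v)$, and put

$$\bar\Gamma_k=\frac1\ell\,E\sum_{\tau_k\le t\le\tau_k+2\ell}\Gamma_t .$$

The $k$-th window lies in $[k(n+v),k(n+v)+n]$. These intervals are disjoint, and they lie in $[0,Kn)$ for $k<\lfloor K/2\rfloor$. Each time $t$ belongs to the $k$-th window for at most $2\ell+1$ values of $s$. By (16),

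$$\sum_{k<\lfloor K/2\rfloor}\bar\Gamma_k\le C(1+S_K).$$

Choose $k<\lfloor K/2\rfloor$ with $\bar\Gamma_k\le C(1+S_K)/K$. Since $\|\chi_t\|\le C\ell$, Lemma 5 gives $E|M(\tau_k)|\le C\ell\,\bar\Gamma_k^{1/2}$. Applying Lemma 6 to each step from $\tau_0$ to $\tau_k$, we obtain

$$\sqrt\ell\le C\left(1+S_K+\frac K\ell+\ell\sqrt{\frac{1+S_K}K}\right).$$

Take $\ell=\lceil\Lambda K^{2/3}\rceil$, with a constant $\Lambda$ so large that $CK/\ell\le\sqrt\ell/2$. This choice is allowed when $K$ is large and $K/n^{3/2}$ is small. The inequality then implies

$$1+S_K\ge C^{-1}\min\big(\sqrt\ell,\ K/\ell\big).$$

Both terms in the minimum are of order $K^{1/3}$, which proves (8). ■
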